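# THE CRITICAL MODULUS OF MONOTONICITY FOR EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a nonreflexive Banach space we construct a norm-to-weak\* continuous operator which has no zero and satisfies $\langle F(x)-F(y),x-y\rangle\ge\|x-y\|^3$. The example is extremal. Under the usual convexity and continuity hypotheses, a modulus of monotonicity $\omega$, prescribed at distances up to one, guarantees the solvability of equilibrium problems in every Banach space if and only if $\omega(t)/t^3$ is unbounded near zero.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$. We consider the equilibrium problem

$$\text{find } y^*\in K \ \text{ s.t. } f(x,y^*)\ge0,\quad\forall x\in K,\tag{EP}$$

where $f:K\times K\to\mathbb R$ vanishes on the diagonal and satisfies:

(H1) $f(\cdot,y)$ is convex and l.s.c., for every $y\in K$;

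(H2) $f(x,\cdot)$ is continuous on segments, for every $x\in K$.

The choice $f(x,y)=\langle F(y),x-y\rangle$ gives a variational inequality and, when $K=X$, the equation $F(y^*)=0$. In this case (H2) holds if $F$ is hemicontinuous, that is, weak\* continuous on segments.

Mastroeni [13] extended Cohen's auxiliary problem principle [7] to EP, assuming that $f$ is strongly monotone and $X$ is reflexive. Reflexivity comes from the existence theorems of Browder [5], Minty [14], and Blum and Oettli [2]. In optimization it is superfluous: the minimizing sequences of a uniformly convex function are Cauchy, whatever its modulus of convexity. Our purpose is to determine exactly when monotonicity can replace reflexivity in the same way.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$ and is constant on $[1,\infty)$. We call $f$ *$\omega$-monotone* iff

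$$f(x,y)+f(y,x)\le-\omega(\|x-y\|),\quad\forall x,y\in K.$$

An operator is $\omega$-monotone iff its bifunction is. The main result is the following construction.

**Theorem 1.1** *There exist a separable nonreflexive Banach space $X$, a constant $C$ and a norm-to-weak\* continuous operator $F:X\to X^*$ such that, for all $x,y\in X$,*

$$\langle F(x)-F(y),x-y\rangle\ge\|x-y\|^3,\qquad 1\le\|F(x)\|\le C(1+\|x\|)^2 .$$

The cube cannot be improved near zero by any unbounded factor, and so the question is settled for every modulus.

**Theorem 1.2** *For a modulus $\omega$, the following statements are equivalent:*

*i) $\limsup_{t\downarrow0}\omega(t)/t^3=\infty$;*

*ii) in every Banach space, every $\omega$-monotone EP satisfying (H1) and (H2) has a solution;*

*iii) for every Banach space $X$, every hemicontinuous $\omega$-monotone operator $F:X\to X^*$ is onto;*

*iv) every Banach space carrying such an operator is superreflexive.*

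*In particular, for $\omega(t)=a\min\{t,1\}^q$ they hold iff $q<3$.*

Gossez [10] showed that, in a nonreflexive space, the range of a coercive maximal monotone operator need not be norm dense. Theorem 1.1 obtains this with the largest possible order of monotonicity. For gradients there is no threshold, since a continuous uniformly convex function exists only on a superreflexive space [3, 9]. Related questions arise for Ball's Markov type and cotype [1], and nontrivial Markov type has recently been shown to force superreflexivity [15].

Our space is, up to isomorphism, one of the interpolation spaces studied by Pisier and Xu [16]. The operator combines two models from mechanics, the play operator of hysteresis (see [4]) and Dahl's friction law [8], with the subdifferential of a suitable convex function. Ramsey's theorem is used in the spirit of Brunel and Sucheston [6].

Section 2 proves existence under i), by means of an auxiliary equilibrium problem. The operator is defined in finite dimension in Section 3, and the cubic estimate is proved in Section 4. The two theorems are deduced in Section 5.

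We will use two classical results. A sequence $(x_i)$ is *$\theta$-separated* iff, for every $k$, the convex hulls of $\{x_i:i\le k\}$ and $\{x_i:i>k\}$ are at distance at least $\theta>0$.

(R1) If $K$ is weakly compact, (H1) and (H2) hold, and $f(x,y)+f(y,x)\le0$ on $K\times K$, then EP has a solution [2].

(R2) A bounded closed convex set which is not weakly compact contains, for some $\theta$, an infinite $\theta$-separated sequence [11]. The unit ball of a space which is not superreflexive contains, for some $\theta$, arbitrarily long finite $\theta$-separated sequences [12].

## 2 The equilibrium problem above the cubic modulus

In this section $f$ is $\omega$-monotone and satisfies (H1) and (H2). We first replace it by a bounded operator on a simplex.

**Lemma 2.1** *Let $x_1,\dots,x_N\in K$ have norm at most $D$, and let $f\le M$ on pairs of points of their convex hull. Let $\Sigma$ be the probability simplex of $\mathbb R^N$ and $b(\mu):=\sum\mu_ix_i$. For every $\Lambda>0$ there is a map $p:\Sigma\to[-\Lambda,\Lambda]^N$ such that $\langle p(\mu),\nu-\mu\rangle\le M$ for all $\mu,\nu\in\Sigma$, and*

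$$\langle p(\mu)-p(\nu),\mu-\nu\rangle\ge\omega(t)\quad\text{whenever }\ \|b(\mu)-b(\nu)\|\ge t+2DM/\Lambda .$$

**Proof.** Put $\tilde f(\nu,\eta):=f(b(\nu),b(\eta))$. Given $\mu$, (R1) provides a solution $\eta\in\Sigma$ of the auxiliary problem

$$\tilde f(\nu,\eta)+\Lambda\|\nu-\mu\|_1-\Lambda\|\eta-\mu\|_1\ge0,\quad\forall\nu\in\Sigma .$$

Taking $\nu=\mu$ gives $\|\eta-\mu\|_1\le M/\Lambda$. By the sum rule, there is $p=p(\mu)\in\Lambda\,\partial\|\cdot\|_1(\mu-\eta)$ such that $\tilde f(\nu,\eta)\ge\langle p,\nu-\eta\rangle$ for all $\nu\in\Sigma$. Since $\langle p,\mu-\eta\rangle\ge0$, the first inequality follows.

If $\eta',p'$ correspond to $\mu'$, the monotonicity of $\partial\|\cdot\|_1$ gives

$$\langle p-p',\mu-\mu'\rangle\ge\langle p-p',\eta-\eta'\rangle\ge\omega(\|b(\eta)-b(\eta')\|),$$

which implies the second. □

**Proposition 2.1** *Let $K_0\subseteq K$ be bounded and convex, with $f\le M$ on $K_0\times K_0$. If, for some $\theta$, the set $K_0$ contains arbitrarily long $\theta$-separated sequences, then $\omega(t)=O(t^3)$ as $t\downarrow0$.*

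**Proof.** Let $D$ bound the norm on $K_0$. Fix $m=3k$, then $\Lambda\ge1$ with $DM/\Lambda\le\theta/(8m)$, then a large integer $L$. Apply Lemma 2.1 to a $\theta$-separated sequence whose length $N$ is large in terms of all these numbers.

The *block* on indices $i_1<\dots<i_{2^L-1}$ is the probability vector giving $i_j$ the mass $2^{v(j)}/(L2^{L-1})$, where $2^{v(j)}$ is the largest power of $2$ dividing $j$. Given $2^{L+1}-1$ indices, let $w$ and $w'$ be the blocks on the first and on the last $2^L-1$ of them. Let $w''$, the *merged block*, be the block on those of even rank. Then

$$\|w''-(w+w')/2\|_1=2/L,\tag{1}$$

because the two vectors differ only at the middle index and at the indices of odd rank.

A set $S$ of $m(2^L-1)$ indices carries $m$ consecutive blocks $w_1(S),\dots,w_m(S)$. Let $\mu_S$ be their average and put

$$g_j(S):=\langle p(\mu_S),w_j(S)-\mu_S\rangle\in[-2\Lambda,M].$$

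By Ramsey's theorem there is a set of $(m+2)2^L$ indices, on whose subsets $S$ each $g_j(S)$ varies by at most $1/L$. We work inside this set, and let $g_j$ be the values at one fixed $S$. Thus $g_j\le M$ and $\sum g_j=0$.

For $1<j<m$, choose $S$ and $S'$ which share their first $j-2$ and their last $m-j-1$ blocks, leaving in between two successive groups of $2^{L+1}-1$ indices. Let $\alpha,\beta$ be the merged blocks of these groups. The set $S$ uses the two blocks of the first group, followed by $\beta$. The set $S'$ uses $\alpha$, followed by the two blocks of the second group. By (1),

$$\|m(\mu_S-\mu_{S'})-(\alpha-\beta)\|_1\le8/L,$$

and, up to errors $O(\Lambda/L)$,

$$\langle p(\mu_S),\alpha-\beta\rangle=\frac{g_{j-1}+g_j}2-g_{j+1},\qquad\langle p(\mu_{S'}),\alpha-\beta\rangle=g_{j-1}-\frac{g_j+g_{j+1}}2 .$$

Since $\|b(\alpha)-b(\beta)\|\ge\theta$, Lemma 2.1 applies with $t=\theta/(2m)$ when $L$ is large. Putting $\kappa:=m\,\omega(\theta/(2m))$, we get

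$$2g_j-g_{j-1}-g_{j+1}\ge2\kappa-O(\Lambda/L)\ge\kappa .$$

Hence, for $k<j\le2k$,

$$(M-g_{j-k})+(M-g_{j+k})\ge2g_j-g_{j-k}-g_{j+k}\ge\kappa k^2.$$

Summing gives $mM\ge\kappa k^3$, that is, $\omega(\theta/(2m))\le27M/m^3$. This holds for every multiple $m$ of $3$, and $\omega$ is nondecreasing. □

**Theorem 2.1** *Suppose that $\limsup_{t\downarrow0}\omega(t)/t^3=\infty$. Then the bounded closed convex subsets of $K$ are weakly compact and EP has a unique solution. If $K$ has an interior point, $X$ is superreflexive.*

**Proof.** Let $K_0\subseteq K$ be nonempty, bounded, closed and convex. The l.s.c. function $x\mapsto\sup_{y\in K_0}f(x,y)$ is finite, because $f(x,y)\le-f(y,x)$ and $f(\cdot,x)$ has a continuous affine minorant. By Baire's theorem it is bounded above on a nonempty relatively open subset of $K_0$, hence on a homothetic copy of $K_0$. Proposition 2.1 and (R2), applied to this copy, give weak compactness. When $K_0$ is a ball they give superreflexivity.

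Fix $x_0\in K$ and a positive integer $R$. By (R1), EP has a solution $y$ on $K_R:=\{x\in K:\|x-x_0\|\le R\}$. Suppose that $\|y-x_0\|=R$, and put $x_j:=x_0+j(y-x_0)/R$. Convexity and monotonicity give, for $0<j<R$,

$$f(x_{j+1},x_j)\ge-f(x_{j-1},x_j)\ge f(x_j,x_{j-1})+\omega(1).$$

Therefore $0\ge-f(x_{R-1},y)\ge\inf_{K_1}f(\cdot,x_0)+R\,\omega(1)$, which is false for large $R$. For such $R$ we have $\|y-x_0\|<R$, and $y$ solves EP on $K$ by convexity. Uniqueness follows from $\omega$-monotonicity. □

## 3 The auxiliary operators

From now on $c,C>0$ denote absolute constants. Sums over $r$, $R$ or $h$ run over the dyadic numbers $2^j$, $j\in\mathbb Z$.

**The space.** Identify a finitely supported sequence $(x(i))_{i\ge0}$, $x(0)=0$, with its piecewise affine interpolation. Considering families of non-overlapping real intervals $[a_j,b_j]$, put

$$V_h(x):=\sup\sum_j\big(|x(b_j)-x(a_j)|-h\big)_+ .$$

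Let $N_h(x)$ be the largest size of such a family with $|x(b_j)-x(a_j)|\ge h$ for all $j$. The functional

$$\|x\|^3:=\int_0^\infty V_h(x)\,h\,dh$$

is convex, even and homogeneous of degree $3$, so it defines a norm. Since $hN_{2h}\le V_h\le hN_h$,

$$\|x\|^3\asymp\sum_hh^2V_h(x)\asymp\sum_hh^3N_h(x).\tag{2}$$

Moreover $\|x\|_\infty\le C\|x\|$, and the indicator of a finite interval of positive integers has norm less than $1$.

Let $X_\infty$ be the completion, and let $X_n$, $n\ge3$, consist of the sequences supported in $\{1,\dots,n-1\}$. Call $z\in X_n$ *simple* iff $z(0),\dots,z(n-1)$ are distinct.

Fix $n$. We extend the elements of $X_n$ from $[0,n]$ to $n$-periodic functions, but always compute their norm and $N_h$ on $[0,n]$. The symbol $\oint$ denotes integration over a period.

**Paths.** A *path* is a continuous, piecewise affine, $n$-periodic function. It *rises* or *falls* at $t$, and in either case *moves* at $t$, if its derivative at $t$ is positive or negative.

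A *run* of a nonconstant path is a maximal interval of monotonicity. Consecutive runs meet in a *top* or a *bottom*, which is a possibly degenerate interval where the path is constant.

If a path $u$ moves at $t$, its *left excursion* at $t$ is the interval between $t$ and the nearest earlier time at which $u$ equals $u(t)$. The *right excursion* is defined likewise. The *size* of an excursion is the oscillation of $u$ on it.

**Plays.** The *play* $Y=P^+_\ell u$ is a path with $|u-Y|\le\ell/2$, such that $u-Y=\ell/2$ where $Y$ rises and $u-Y=-\ell/2$ where $Y$ falls.

If $\operatorname{osc}u\le\ell$, we take the constant $(\max u+\min u)/2$. Otherwise $Y$ is unique. It equals $u-\ell/2$ at the maximum points of $u$ and, if $u$ is monotone on $[s,t]$, then $Y(t)$ is the median of $Y(s)$, $u(t)-\ell/2$ and $u(t)+\ell/2$.

Reversing time defines $P^-_\ell u$, for which $u-Y=-\ell/2$ where $Y$ rises and $u-Y=\ell/2$ where $Y$ falls. The following properties are immediate from this description.

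(P1) Where $P^\pm_\ell u$ moves, it has the same derivative as $u$.

(P2) If $u$ moves at $t$ and its left (right) excursion has size greater than $\ell$, then $P^+_\ell u$ (respectively $P^-_\ell u$) moves at $t$.

(P3) $P^+_\ell P^+_\ell=P^+_{2\ell}$.

Given a path $S$ and a bound $|S|\le a$, call a periodic measure $\mu$ *normal to $S$* iff its positive and negative parts are carried by $\{S=a\}$ and $\{S=-a\}$ respectively. For instance, $\pm dP^\pm_\ell u$ is normal to $u-P^\pm_\ell u$, with $a=\ell/2$.

We write $\Delta$ for the difference between the objects attached to two inputs. For two normal pairs with the same $a$,

$$\Delta S\,d\Delta\mu\ \text{ is a nonnegative measure.}\tag{3}$$

We will also use repeatedly that $\oint u\,du=0$ for every path $u$.

**Friction.** Fix $r>0$. For a nonconstant path $Y$, let $Z$ be the unique periodic solution of the linear equation

$$dZ=dY-\frac Zr\,|dY| .$$

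Then $|Z|\le r$. Choose a switching time in each top and bottom of $Y$. Between these times let $\sigma=\pm1$ be the direction of the run, so that $\sigma\,dY=|dY|$. If $Y$ is constant, put $Z=\sigma=0$. Define

$$\Gamma:=Z+\sigma\,\frac{r^2-Z^2}{2r},\qquad\nu^+(Y):=-d\Gamma .$$

The continuous part of $\nu^+(Y)$ is $-(1-\sigma Z/r)^2dY$, which is dominated by $4|dY|$. Its atoms lie at the switching times, and are nonnegative on tops and nonpositive on bottoms. Reversing time gives a measure $\nu^-(Y)$ with the same domination and the same signs of the atoms.

**Lemma 3.1** *For any two paths $Y,Y'$ and either sign,*

$$r\oint\Delta Y\,d\Delta\nu^\pm\ge\frac12\oint(\Delta Z)^2|dY| .$$

**Proof.** It suffices to consider $\nu^+$, for which $\oint\Delta Y\,d\Delta\nu^+=\oint\Delta\Gamma\,d\Delta Y$. The equations for $Z$ and $Z'$ give

$$2r\oint\Delta Z\,d\Delta Y=\oint(\Delta Z)^2(|dY|+|dY'|)+\oint(Z^2-Z'^2)(|dY|-|dY'|).$$

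Put $W:=r^2-Z^2\ge0$. Since $\sigma\,dY=|dY|$ and $\sigma\,dY'\le|dY'|$, and symmetrically for $\sigma'$,

$$\oint\Delta(\sigma W)\,d\Delta Y\ge\oint(W-W')(|dY|-|dY'|).$$

Adding the two relations proves the claim. □

For $z\in X_n$ and dyadic $r$, put

$$U_r:=P^+_rz,\qquad Y_r^+:=P^+_rU_r,\qquad Y_r^-:=P^-_rU_r .$$

We drop the index when $r$ is fixed. For these three paths, choose the switching time on a top (bottom) at a maximum (minimum) point of $z$ on it.

At the switching time on a top we have $z-U=r/2$ and, in the case of $Y^\pm$, also $U-Y^\pm=r/2$. Indeed, these are the largest possible values, so it is enough to see that they are attained together somewhere on the top. For $U$ and $Y^+$ this happens at the beginning of the top. On a top of $Y^-$, the difference $U-Y^-$ passes from $-r/2$ to $r/2$, and it happens when $r/2$ is first reached. Bottoms are symmetric. Define

$$\mu_r(z):=\int_0^r\big(dP^+_\rho U-dP^-_\rho U\big)\,d\rho+r\,\nu^+(U)+r\big[\nu^-(Y^+)+4\,dY^+\big]+r\big[\nu^+(Y^-)-4\,dY^-\big]+22r\,dU .$$

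By (P1) and the choice of switching times, the two brackets are normal to $U-Y^+$ and $U-Y^-$ respectively, and $\mu_r(z)$ is normal to $z-U$. In each case $a=r/2$.

**A convex function.** An integer $t^*$ is an *$r$-extremum* of $z$ iff the following holds for $z$ or for $-z$: there are $u<t^*<v$ such that $z\le z(t^*)$ on $[u,v]$ and $z(u),z(v)\le z(t^*)-r$. The last ingredient will compare the values of a perturbation at different $r$-extrema.

Put $\delta:=r/16$ and $\phi(s):=\sqrt{s^2+\delta^2}-\delta$. Let $T=(t_1\le\dots\le t_m)$ be a possibly empty list of integers in $[-n,2n]$, with repetitions allowed. Put $t_0:=-n$, $t_{m+1}:=2n$ and

$$W_T(z):=\sum_{i=0}^m\phi\big(z(t_{i+1})-z(t_i)\big).$$

Let $T_k$ be the random sublist which retains each term independently with probability $8^{-k}$. Define

$$B_T(z):=\sum_{k\ge0}2^k\,\mathbb E\,W_{T_k}(z)-5\delta|T|,\qquad\Phi_r(z):=\sup_TB_T(z).$$

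Each $B_T$ is smooth and convex.

**Lemma 3.2** *The supremum is attained, $\Phi_r\ge0$, and $\sum_rr^2\Phi_r(z)\le C\|z\|^3$. If $z$ is simple, every maximizing list contains all the $r$-extrema of $z$ in $[0,n]$.*

**Proof.** The empty list gives $\Phi_r\ge0$. Let $\tilde z$ be the restriction of $z$ to $[-n,2n]$, which after translation has norm at most $3\|z\|$. We have $W_{T_k}(z)\le V_h(\tilde z)+2h|T_k|$ for every $h>0$. Taking $h=2^k\delta$ gives

$$B_T(z)\le\sum_{k\ge0}2^kV_{2^k\delta}(\tilde z)-\delta|T| .$$

This proves attainment and, by (2), the bound.

Let $T$ be maximizing and let $p\in(-n,2n)$ be one of its terms. Let $p^-<p<p^+$ be its neighbours in the set $T\cup\{-n,2n\}$. All the copies of $p$ can be moved together to any integer of $[p^-,p^+]$, and $B_T$ is strictly convex in their common value. Hence $z(p)$ is the maximum or the minimum of $z$ on $[p^-,p^+]$.

Suppose that an $r$-extremum $t^*\in[0,n]$, say a maximum, is missing from $T$. Let $p<t^*<p'$ be its neighbours in $T\cup\{-n,2n\}$. Let $u<t^*<v$ be the nearest integers at which $z\le z(t^*)-r$. They lie in $[-n,2n]$, and the values of $z$ at the integers of $(u,v)$ are distinct and at most $z(t^*)$.

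If $p>u$, then $z(v)<z(p)<z(t^*)$. So $p$ minimizes $z$ on $[p,p']$, and $p'<v$. In the same way $p'$ minimizes $z$ on $[p,p']$, which contradicts distinctness. Thus $p\le u$, and likewise $p'\ge v$.

Now insert $u,t^*,v$ in $T$. Since $|s|-\delta\le\phi(s)\le|s|$, the term $k=0$ increases by at least $2r-4\delta$. Since $\phi+\delta$ is subadditive, an insertion lowers any $W$ by at most $\delta$. The terms $k\ge1$ therefore lose at most $3\delta\sum_{k\ge1}4^{-k}=\delta$. The penalty grows by $15\delta$. As $2r>20\delta$, the list $T$ was not maximizing. □

**The operator.** For every $z$ and $r$ choose a maximizing list $T=T(r,z)$. Define $F_n:X_n\to X_n^*$ by

$$\langle F_n(z),H\rangle:=\sum_r\Big(\oint H\,d\mu_r(z)+r^2\langle B_T'(z),H\rangle\Big).$$

**Proposition 3.1** *The series converges, and $\|F_n(z)\|\le C\|z\|^2$. Moreover*

$$\langle F_n(z')-F_n(z),z'-z\rangle\ge\sum_r(D^1_r+D^2_r+D^3_r),$$

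*where the following terms are nonnegative:*

$$D^1_r:=\sum_\pm\int_0^r\Big(\pm\oint\Delta(U-P^\pm_\rho U)\,d\Delta P^\pm_\rho U\Big)d\rho,\qquad D^2_r:=\frac12\sum_{Y=U,Y^+,Y^-}\oint(\Delta Z)^2|dY|,$$

$$D^3_r:=r^2\big[B_T(z')-B_T(z)-\langle B_T'(z),z'-z\rangle\big],\qquad T=T(r,z).$$

**Proof.** By (3), $\oint\Delta z\,d\Delta\mu_r\ge\oint\Delta U\,d\Delta\mu_r$. On the right, the first term of $\mu_r$ gives $D^1_r$ and the last gives $0$. In the two brackets, (3) allows us to replace $\Delta U$ by $\Delta Y^\pm$. Lemma 3.1 then gives $D^2_r$. The term $D^3_r$ comes from the subgradient inequality for $\Phi_r$ at $z'$, together with $\Phi_r(z')\ge B_T(z')$.

We turn to the bound. Since $B_T'(z)\in\partial\Phi_r(z)$ and $\Phi_r\ge0$,

$$|\langle B_T'(z),H\rangle|\le\Phi_r(z+H)+\Phi_r(z-H).$$

By Lemma 3.2 and scaling in $H$, these terms contribute at most $C\|z\|^2$ to $\|F_n(z)\|$.

Call a periodic function an *$r$-piece for $z$* if it is bounded by $Cr$ and its variation over a period is at most $CrN_r(z)$. The values of $z$ at the beginnings of consecutive tops and bottoms of $U_r$ differ by more than $r$. Hence $U_r$ has at most $2N_r(z)$ runs per period, and the same holds for $Y^\pm_r$.

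It follows that the functions $\Gamma$ are $r$-pieces. So are the functions $U_r-P^\pm_\rho U_r$ for $\rho\le r$, which are monotone on each run of $U_r$. In particular $z_r:=U_r-U_{2r}$ is an $r$-piece, by (P3). Since $\sum_rr\,dU_r=\sum_R2R\,dz_R$, we obtain

$$\sum_r\mu_r(z)=\sum_rr\,du_r$$

with $r$-pieces $u_r$. These series converge in variation, because $rN_r(z)$ is bounded and vanishes for large $r$.

In the same way $H$ is a constant plus a uniformly convergent sum of $h$-pieces $H_h$ for $H$. Estimating either directly or after integration by parts,

$$\Big|\oint H_h\,du_r\Big|\le Crh\min\{N_r(z),N_h(H)\}.$$

We may assume that $z,H\ne0$. Let $r_m$ and $h_m$ be the largest dyadic numbers with $N_{r_m}(z)\ge m$ and $N_{h_m}(H)\ge m$. Then $\sum_mr_m^3\le\sum_rr^3N_r(z)$, and similarly for $h_m$. By Hölder's inequality and (2),

$$\sum_{r,h}r^2h\min\{N_r(z),N_h(H)\}\le C\sum_{m\ge1}r_m^2h_m\le C\|z\|^2\|H\| .\qquad\Box$$

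## 4 The cubic estimate

**Theorem 4.1** *If $x\in X_n$ is simple and $H\in X_n$, then*

$$\langle F_n(x+H)-F_n(x),H\rangle\ge c\|H\|^3,$$

*with $c$ independent of $n$.*

The proof occupies this section. We differentiate along the segment, and then charge each oscillation of $H$ to the derivative.

Put $z_\tau:=x+\tau H$. By Proposition 3.1 the function $\tau\mapsto\langle F_n(z_\tau),H\rangle$ is nondecreasing. Let $Q(\tau)$ be its derivative, which exists a.e. It suffices to prove that $\int_0^1Q\ge c\|H\|^3$.

The values of $U_r,Y_r^\pm$ at the integers are piecewise affine in $\tau$. Hence, for almost every $\tau$:

- $Q(\tau)$ is finite and $z_\tau$ is simple;
- for each $r$, those values are affine near $\tau$, and their consecutive differences have locally constant sign (possibly zero).

Fix such a $\tau$. Write $z=z_\tau$ and $Q=Q(\tau)$, and let $\lambda$ be the measure $|dz|$ on $[0,n]$.

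On $[i,i+1]$, each $Y\in\{U,Y^+,Y^-\}$ is the median of $Y(i)$, $Y(i+1)$ and $z+\gamma$. Here $\gamma$ depends only on $r$, on the type of $Y$ and on the direction of $z$. Consequently, at a noninteger time $t$,

$$\partial_\tau Y(t)=H(t)\quad\text{if $Y$ moves at $t$.}\tag{4}$$

**Lemma 4.1** *There are a measurable function $g:[0,n]\to[0,\infty]$ and nonnegative superadditive interval functions $\mathcal E_r$ such that*

$$\int g^2d\lambda+\sum_rr\,\mathcal E_r([0,n])\le CQ\tag{5}$$

*and the following hold for every $r$, at all times $t$ with $g(t)<\infty$.*

*i) If $U$ moves at $t$ and one of its excursions at $t$ has size at most $r$, that excursion contains an $r$-extremum $t^*$ of $z$ with $|H(t)-H(t^*)|\le g(t)$.*

*ii) Let $Y$ be $U$ or $Y^-$. Each run of $Y$ has a constant $a$ with the following property. Suppose that $Y$ moves at a time $t$ of the run. Suppose also that, on some interval $[s,t]$, it has oscillation at most $102r$ and has an increment of size at least $r$ opposite to the direction of the run. Then $|H(t)-a|\le g(t)$. The same holds for $Y^+$, with intervals $[t,s]$.*

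*iii) If $J\subseteq[0,n]$ is an interval with $\operatorname{osc}_Jz\le100r$, then $|H(t^*)-H(t^{**})|^2\le\mathcal E_r(J)$ for any two $r$-extrema $t^*,t^{**}\in J$.*

**Proof.** Apply Proposition 3.1 with $z'=z+\epsilon H$, divide by $\epsilon^2$ and let $\epsilon\downarrow0$. By Fatou's lemma we may treat each term separately. We put $g=\infty$ at the integers, and at the moving times of any $U_r$ at which its value equals its value at a breakpoint. These times form a countable set.

*The terms $D^1_r$.* By symmetry, consider a time $t$ at which $U$ rises and its left excursion has size $\rho\le r$. Let $t^*$ be the first minimum point of $U$ on this excursion. It begins a bottom, so $z(t^*)=U(t^*)-r/2$, and $t^*$ is the unique minimum point of $z$ on the excursion. It is an $r$-extremum: take for $u$ the beginning of the preceding top and for $v$ the end of the bottom.

For small $\epsilon$, the same identity shows that the minimum of the perturbed path on this interval is $U(t^*)+\epsilon H(t^*)$. Since $U$ falls at the left end of the excursion, it descends by more than $\rho$ before $t^*$. Hence each of the two plays of width $\rho$ reaches the corresponding minimum plus $\rho/2$, and stays there until a time close to $t$.

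For $s$ near $t$ put

$$\xi(s):=z(s)-z(t),\qquad\xi^\epsilon(s):=\xi(s)+\epsilon\big(H(s)-H(t^*)\big).$$

Near $t$ we have $U-P^+_\rho U=\rho/2-\xi_-$ and $dP^+_\rho U=d\xi_+$, where $\xi_\pm$ are the positive and negative parts. By (4), the same formulas hold for the perturbed path, with $\xi^\epsilon$. The integrand of $D^1_r$ is a nonnegative measure, whose mass near $t$ is therefore

$$\int\big(\xi_-\,d\xi^\epsilon_++\xi^\epsilon_-\,d\xi_+\big)=\frac{\epsilon^2}2\big(H(t)-H(t^*)\big)^2+o(\epsilon^2).$$

Sum over the times $t$ whose excursion has size $\rho$, and integrate in $\rho$. As a function of $t$, this size has derivative $|z'(t)|$ at all but finitely many moving times. So the contribution to $Q$ is at least $\frac12\int(H(t)-H(t^*))^2d\lambda(t)$, over the times under consideration. Right excursions are treated in the same way, with $P^-_\rho$.

*The terms $D^2_r$.* By symmetry, consider a rising run and the forward friction law. Put $E:=1-Z/r\in[0,2]$, so that

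$$r\,dE=-dY+(1-E)|dY| .$$

On the run, $E=\kappa e^{-Y/r}$ with $\kappa>0$. The run persists for nearby $\tau$, and $\kappa$ is differentiable in $\tau$, being a smooth function of the values of $Y$ at the integers. By (4), there is a constant $a$ such that $\partial_\tau Z=E\,(H-a)$ at the moving times of the run. Its contribution to $Q$ is thus at least $\frac12\int E^2(H-a)^2d\lambda$, over those times.

Wherever $E\le1$ we have both $r\,dE\ge-dY$ and $r\,dE\ge-E\,dY$. Under the hypothesis of ii), the first inequality shows that $E\ge1$ somewhere in $[s,t]$. The second, applied after the last such time, gives $E(t)\ge e^{-102}$.

Let $g^2$ be a sufficiently large absolute multiple of the sum, over all $r$, of the integrands found so far. Then i) and ii) hold, and $\int g^2d\lambda\le CQ$.

*The terms $D^3_r$.* For terms $t_i,t_j$ of $T=T(r,z)$ with $i<j$, the coefficient of $\phi(z(t_j)-z(t_i))$ in $B_T$ is

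$$\sum_{k\ge0}2^k8^{-2k}(1-8^{-k})^{j-i-1}\ge c\,(j-i)^{-5/3}.$$

Moreover $\phi''\ge c/r$ on $[-100r,100r]$. Let $e_r(J)$ be the sum of $(j-i)^{-5/3}(H(t_j)-H(t_i))^2$ over the pairs $i<j$ with $t_i,t_j\in J$ and $|z(t_j)-z(t_i)|\le100r$. Then $e_r$ is superadditive and $\sum_rr\,e_r([0,n])\le CQ$.

In the situation of iii), Lemma 3.2 shows that $t^*$ and $t^{**}$ are terms of $T$. Let $b_1,\dots,b_m$ be the values of $H$ along the part of the list from one to the other. Let $\bar b_k$ be the mean of the first $\min\{2^k,m\}$ of these values. Jensen's inequality gives

$$(\bar b_k-\bar b_{k+1})^2\le C\,4^{-k}\,2^{5k/3}e_r(J).$$

Summing the square roots, we find that $b_1$ is within $C\sqrt{e_r(J)}$ of the mean of all the values. The same holds for $b_m$. We take $\mathcal E_r:=Ce_r$. □

Together, the three properties say that $H$ is almost constant at one scale.

**Lemma 4.2** *Let $J=[u,v]\subseteq[0,n]$ and $\eta>0$ satisfy*

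$$\operatorname{osc}_Jz\le100r,\qquad\lambda\{t\in J:g(t)>\eta\}<r,\qquad\mathcal E_r(J)\le\eta^2 .$$

*Call $t\in J$ regular iff $g(t)\le\eta$, the left excursion of $z$ at $t$ has size greater than $8r$, and $z$ oscillates by at least $10r$ on both $[u,t]$ and $[t,v]$. Then $|H(t)-H(t')|\le7\eta$ for all regular $t,t'$.*

**Proof.** Let $t<t'$. By symmetry we may assume that $z$ rises at $t$.

*Case 1: $z(s')\ge z(s)-4r$ whenever $t\le s\le s'\le t'$.* Let $\rho$ be the size of the left excursion of $z$ at $t$. Choose a dyadic $R\ge4r$ with $2R<\rho\le4R$. For $\ell=4r$ and for $\ell=R$,

$$P^+_\ell z(s)=\max_{[t,s]}z-\ell/2,\qquad s\in[t,t'].$$

By (P2), $P^+_{4r}z$ moves at $t'$, so the running maximum rises there. Thus $t$ and $t'$ are moving times of one rising run of $U_R$.

During the left excursion of $z$ at $t$, the path $U_R$ descends by at least $\rho-R>R$. From the beginning of that excursion to $t'$, it oscillates by at most $30R$. Lemma 4.1 ii), at scale $R$, gives $|H(t)-H(t')|\le2\eta$.

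*Case 2: $z$ descends by more than $4r$ within $[t,t']$.* Each of the two times now has, inside $J$, an increment of $z$ of size at least $4r$ opposite to its own direction. For $t$ it is this descent, which comes after $t$. For $t'$ it comes before $t'$: we use the descent if $z$ rises at $t'$, and otherwise the final ascent by $8r$ leading to $t$, which lies in $J$ because $t$ is regular.

We claim that $H(t')$ is within $3\eta$ of the value of $H$ at an $r$-extremum in $J$. Assume, by symmetry, that $z$ rises at $t'$. Then $U$ rises at $t'$, by (P2).

Suppose first that an excursion of $U$ at $t'$ has size at most $r$. Then $z$ oscillates by at most $2r$ on it, so it lies in $J$, and the claim follows from Lemma 4.1 i).

Otherwise $Y:=Y^-$ rises at $t'$, by (P2). Since $|z-Y|\le r$, the path $Y$ descends by at least $r$ in $[u,t']$. Let $e\in[u,t')$ be the beginning of the run containing $t'$. A descent by at least $r$ already occurs in $[u,e]$. So Lemma 4.1 ii) applies, with one constant, at the rising times of $Y$ in $(e,t']$.

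We have $U(e)=Y(e)+r/2$, and $U\ge Y(e)-r/2$ on $[e,t']$. Let $s\in(e,t']$ be a rising time of $Y$ with $Y(s)<Y(e)+r$. Then $U(s)=Y(s)-r/2<U(e)$. Hence the left excursion of $U$ at $s$ lies in $[e,s]$ and has size less than $r$.

The time $t'$ has no such excursion, so $Y(t')\ge Y(e)+r$. The times $s$ just described therefore have $\lambda$-measure $r$, and one of them satisfies $g(s)\le\eta$. By Lemma 4.1 ii), $|H(t')-H(s)|\le2\eta$. By Lemma 4.1 i), $|H(s)-H(t^*)|\le\eta$ for an $r$-extremum $t^*\in J$. This proves the claim.

The path $U$ also moves at $t$. The same argument with time reversed, and with $Y^+$ in place of $Y^-$, proves the claim for $t$. Lemma 4.1 iii) completes the proof. □

**Proof of Theorem 4.1.** For each dyadic $h$, fix $N_h(H)$ non-overlapping intervals $I=[a,b]\subseteq[0,n]$ with $|H(b)-H(a)|\ge h$. Let $a'$ be the first time in $I$ with $|H(a')-H(a)|=h/4$, and let $b'$ be the last with $|H(b')-H(b)|=h/4$. Call $I$ *active at $\tau$* iff

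$$|z_\tau(a')-z_\tau(a)|\ge h/32\quad\text{and}\quad|z_\tau(b)-z_\tau(b')|\ge h/32 .$$

Both increments are affine in $\tau$, with slope $\pm h/4$. Hence $I$ is active on a set of $\tau\in[0,1]$ of measure at least $1/2$.

Fix $\tau$ as before, and put $r_k:=2^{k-11}h$ and $\eta_k:=2^{-k/4}h/200$. We claim that every active $I$ satisfies

$$1\le\sum_{k\ge0}\Big(\frac{\lambda\{t\in I:g(t)>\eta_k\}}{r_k}+\frac{\mathcal E_{r_k}(I)}{\eta_k^2}\Big).\tag{6}$$

Suppose not. Since $50r_0<h/32$, there is $m\ge0$ with $50r_m\le\operatorname{osc}_Iz<100r_m$. Let $a(s)$ be the first time $t$ at which $\operatorname{osc}_{[a,t]}z=s$.

For $k\le m$, the path $z$ oscillates by at least $10r_k$ on $[a(10r_k),a(20r_k)]$. Consider the first passage times on its way from one extreme value on this interval to the other. Those whose left excursion has size greater than $8r_k$ have $\lambda$-measure at least $2r_k$. We can therefore choose one of them, $t_k$, with $g(t_k)\le\eta_k$.

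For $k<m$, both $t_k$ and $t_{k+1}$ are regular in $[a,a(50r_k)]$, for $r=r_k$ and $\eta=\eta_k$. Lemma 4.2 gives $|H(t_k)-H(t_{k+1})|\le7\eta_k$.

Define the corresponding intervals by measuring the oscillation backwards from $b$. In them choose times $t'_k$ by the same rule, still using left excursions. They satisfy the same estimates. Finally, $t_m$ and $t'_m$ are regular in $I$, for $r=r_m$ and $\eta=\eta_m$. Thus

$$|H(t_0)-H(t'_0)|\le14\sum_{k\ge0}\eta_k<h/2 .$$

But $I$ is active, so $t_0\in[a,a']$ and $t_0'\in[b',b]$. The left side is then at least $h/2$, and (6) is proved.

Multiply (6) by $h^3$ and sum over the active intervals and over $h$. We have

$$\frac{h^3}{r_k}=C2^{-k}h^2,\qquad\frac{h^3}{\eta_k^2}=C2^{-k/2}r_k,\qquad\sum_hh^2\,\lambda\{g>2^{-k/4}h/200\}\le C2^{k/2}\!\int g^2d\lambda .$$

Hence, by superadditivity and (5),

$$\sum_hh^3\,\#\{\text{active intervals at scale }h\}\le C\sum_{k\ge0}2^{-k/2}\Big(\int g^2d\lambda+\sum_rr\,\mathcal E_r([0,n])\Big)\le CQ(\tau).$$

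Integrating in $\tau$ gives $\sum_hh^3N_h(H)\le C\int_0^1Q$, and (2) concludes the proof. □

## 5 Applications to variational inequalities and optimization problems

**Proof of Theorem 1.1.** *Passage to the limit.* For each $x\in X_\infty$ fix simple elements $x^n\in X_n$ converging to $x$. Extend $F_n(x^n)$ to $X_\infty$ with the same norm. Let $F^0(x)$ be the weak\* limit of these functionals along one fixed free ultrafilter. By Proposition 3.1 and Theorem 4.1,

$$\|F^0(x)\|\le C\|x\|^2,\qquad\langle F^0(x)-F^0(y),x-y\rangle\ge c\|x-y\|^3 .$$

*Continuity.* Let $e_i$ be the unit sequences, and let $o_i(x)$ be the oscillation of the function $\langle F^0(\cdot),e_i\rangle$ at the point $x$. The function $o_i$ is u.s.c. The weak\* cluster values of $F^0$ form a monotone relation, so $o_i$ vanishes at all but countably many points of each line parallel to $e_i$.

Let $\xi:=\sum2^{-i}\xi_ie_i$, with $\xi_i$ independent and uniform on $[-1,1]$. By Fubini's theorem, for each $x$, almost surely $o_i(x+\xi)=0$ for all $i$. Being locally bounded, $F^0$ is then norm-to-weak\* continuous at $x+\xi$. By dominated convergence, the weak\* integral

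$$F^1(x):=\mathbb E\big[F^0(x+\xi)-F^0(\xi)\big]$$

is norm-to-weak\* continuous everywhere. It satisfies the same cubic inequality, and $F^1(0)=0$.

*Removal of the zero.* Let $X:=X_\infty\times\mathbb R$, with the sum norm, and put $F^2(x,s):=(F^1(x),s|s|)$. This operator is norm-to-weak\* continuous and satisfies a cubic inequality. Moreover $F^2(0)=0$ and $\|F^2(y)\|\le C(1+\|y\|)^2$.

Identify $y=(x,s)$ with the interpolation of the sequence $y(0)=0$, $y(i)=x(i)+s$ for $i\ge1$. Its limit is $\ell(y):=s$. Put

$$M_y(t):=\max_{[0,t]}y,\qquad\langle A(y),H\rangle:=\int_0^\infty H\,dM_y .$$

Then $\|A(y)\|\le C\|y\|$. Since $y\le M_y$, with equality on the support of $dM_y$,

$$\langle\Delta A,\Delta y\rangle\ge\int_0^\infty\Delta M\,d\Delta M\ge0,\qquad\langle A(y),y\rangle=\tfrac12M_y(\infty)^2 .$$

For eventually constant $H$, integration by parts shows that $\langle A(\cdot),H\rangle$ is continuous. Such $H$ are dense, so $A$ is norm-to-weak\* continuous.

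Let $F:=F^2+a^2A-a\ell$, with $a>0$, and suppose that $\|F(y)\|\le1$. Testing at $y$ and using $\ell(y)\le M_y(\infty)$, we get

$$c\|y\|^3-\|y\|\le aM_y(\infty)-\tfrac12a^2M_y(\infty)^2\le\tfrac12 .$$

Thus $\|y\|$, and hence $\|F^2(y)\|$, is bounded independently of $a$.

Now test at the indicator $u_k$ of $\{k,k+1,\dots\}$. We have $\|u_k\|\le2$, $\ell(u_k)=1$ and $\langle A(y),u_k\rangle\to0$. Hence $a\le2+2\|F^2(y)\|$, which is impossible for large $a$.

For such $a$, a multiple of $F$ has all the stated properties. The space $X$ is not reflexive, since otherwise $F$ would have a zero by the Browder–Minty theorem [5, 14]. □

**Proof of Theorem 1.2.** By Theorem 2.1, i) implies ii) and iv). Statement iii) follows from ii), applied to $f(x,y)=\langle F(y)-p,x-y\rangle$ on $K=X$, for $p\in X^*$.

If i) fails, then $\omega(t)\le L t^3$ for some $L$ and all $t$. A multiple of the operator of Theorem 1.1 is then $\omega$-monotone, and it contradicts ii), iii) and iv). □

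**Remark 5.1** Hypotheses (i)–(iii) of [13, Theorem 3.1] imply those of Theorem 2.1. Hence the solution sought by the auxiliary problem principle exists in every Banach space. If $K$ has an interior point, the same hypotheses also force the existence of an equivalent uniformly convex norm, by [9].

**Remark 5.2** At the cubic modulus, variational inequalities and optimization problems behave differently. A continuous convex function whose derivative satisfies the cubic inequality has a minimum point in any Banach space. The operator of Theorem 1.1 does not even have approximate zeros. By [3], its space carries no continuous uniformly convex function that could serve as an auxiliary function.

## 6 Concluding remarks

We have determined all the moduli of monotonicity which make reflexivity unnecessary for EP. The cubic modulus is the critical one, and it fails even for an unconstrained equation whose operator has quadratic growth.

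Some questions remain. Our operator is only shown to be norm-to-weak\* continuous, and we do not know whether it can be made uniformly continuous on bounded sets. The use of Ramsey's theorem in Proposition 2.1 gives poor quantitative bounds. It would also be of interest to characterize the Banach spaces which carry an $\omega$-monotone operator for some $\omega$. By Theorem 1.1 this class is strictly larger than that of the superreflexive spaces.
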